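\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\gap}{\mathcal{E}}
\newcommand{\states}{\mathcal{S}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\ebc}{\epsilon^{\mathrm{BC}}}
\newcommand{\eadv}{\epsilon^{\mathrm{ADV}}}
\newcommand{\evan}{\epsilon^{\textnormal{vanilla-ADV}}}
\newcommand{\emfc}{\epsilon^{\textnormal{MFC-ADV}}}

\title{On the Nash Imitation Gap in Mean-field Games: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main guarantee for imitation learning (IL) in mean-field games (MFGs), due to Ramponi, Kolev, Pietquin, He, Lauri\`ere and Geist. It states that a population reproducing the occupancy measures of a Nash equilibrium up to an error $\epsilon$ has exploitability $O(H^2\epsilon)$ over a horizon $H$, even if the dynamics depends on the population. We prove it by adding two elementary inequalities: no deviating agent earns much more than the expert, and the imitators do not earn much less. The proof needs no auxiliary occupancy measure and no recursion on errors. It holds under the original assumptions and gives a smaller constant, which a two-state game shows to be the best possible. The four other bounds of the same authors follow from it.
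\end{abstract}

\section{Introduction}

In imitation learning (IL), an apprentice tries to act as well as an expert whose reward it never sees. When the expert is a whole population at the equilibrium of a mean-field game (MFG), one wants the learnt policy to be nearly an equilibrium once everybody adopts it. Ramponi et al.~\cite{ramponi} measure this by the exploitability $\gap(\pi^A)$ of the apprentice policy, which they call the Nash imitation gap.

The delicate case is that of a transition kernel depending on the population, since the imitators then change the environment in which deviations are judged. The main result of~\cite{ramponi}, their Theorem~5, handles it. If the occupancy measures of the two populations are within $\emfc$ at every time step, then
\begin{equation}\label{eq:original}
\gap(\pi^A)\le\big((2L_r+\rmax)H+3L_P\rmax H^2\big)\,\emfc .
\end{equation}
Here $L_r$ and $L_P$ are the Lipschitz constants of the reward and of the kernel, and $\rmax$ bounds the reward along the expert population. The original proof follows three hypothetical agents forward in time and estimates how their distributions drift. We show that none of these agents needs to be tracked. Our contributions are as follows.

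$\bullet$ We give a short proof of~\eqref{eq:original}, contained entirely in Appx.~\ref{app:main}. The value function of the expert's problem bounds all deviations at once, and the return of the imitators is read directly from their occupancy measures.

$\bullet$ The proof lowers the term $3L_P\rmax H^2$ to $\frac12L_P\rmax(H-1)(H-2)$. We show that the resulting constant is optimal for every $H$, $L_r$, $L_P$ and $\rmax$. For this proxy, this answers the question of lower bounds raised in~\cite{ramponi}.

$\bullet$ We deduce Theorems~1--4 of~\cite{ramponi} from the same inequality, in a few lines each.

\section{Background}

\subsection{Mean-field games}

We keep the model of~\cite{ramponi}. There are finite sets $\states$ and $\actions$ of states and actions, a horizon $H\ge1$, an initial law $\rho_0\in\Delta_\states$, a reward $r(s,a,\rho)$ and a kernel $P(\cdot|s,a,\rho)$, where $\rho\in\Delta_\states$ is the distribution of the population. A policy is a sequence of maps $\pi_n:\states\to\Delta_\actions$. Unless stated otherwise, $n$ ranges over $\{0,\dots,H-1\}$. Against a sequence $\rho=(\rho_n)$, an agent playing $\pi$ earns
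\[
V(\pi,\rho)=\E\sum_n r(S_n,A_n,\rho_n),\qquad
S_0\sim\rho_0,\quad A_n\sim\pi_n(S_n),\quad S_{n+1}\sim P(\cdot|S_n,A_n,\rho_n).
\]

\begin{definition}[Population distributions]
A population playing $\pi$ has state distributions $\rho^{(\pi)}_n$ and occupancy measures $\mu^{(\pi)}_n$ given by $\rho^{(\pi)}_0=\rho_0$ and
\[
\mu^{(\pi)}_n(s,a)=\rho^{(\pi)}_n(s)\pi_n(a|s),\qquad
\rho^{(\pi)}_{n+1}=\sum_{s,a}\mu^{(\pi)}_n(s,a)P(\cdot|s,a,\rho^{(\pi)}_n).
\]
\end{definition}

\begin{definition}[Exploitability and Nash equilibrium]
We set $\gap(\pi)=\max_{\pi'}V(\pi',\rho^{(\pi)})-V(\pi,\rho^{(\pi)})$, and call $\pi$ a Nash equilibrium when $\gap(\pi)=0$.
\end{definition}

\begin{assumption}\label{asm:lip}
For all $s,a$ and all $\rho,\rho'\in\Delta_\states$,
\[
|r(s,a,\rho)-r(s,a,\rho')|\le L_r\|\rho-\rho'\|_1,\qquad
\|P(\cdot|s,a,\rho)-P(\cdot|s,a,\rho')\|_1\le L_P\|\rho-\rho'\|_1 .
\]
\end{assumption}

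\subsection{Imitation learning}

Throughout, the expert policy $\pi^E$ is a Nash equilibrium and the apprentice policy $\pi^A$ is arbitrary. For $X\in\{A,E\}$, we write $\rho^X_n$ and $\mu^X_n$ for the distributions of the population playing $\pi^X$, and
\[
r^X_n(s,a)=r(s,a,\rho^X_n),\qquad
(P^X_nu)(s,a)=\sum_{s'}P(s'|s,a,\rho^X_n)\,u(s').
\]
With $\langle\cdot,\cdot\rangle$ the usual inner product, $V(\pi^X,\rho^X)=\sum_n\langle\mu^X_n,r^X_n\rangle$. The two populations are compared through
\[
d_n=\|\rho^A_n-\rho^E_n\|_1,\qquad e_n=\|\mu^A_n-\mu^E_n\|_1 .
\]
We have $d_0=0$, and $d_n\le e_n$ since $\rho^X_n$ is a marginal of $\mu^X_n$. The following errors are those studied in~\cite{ramponi}.

\textbf{Behavioral cloning.} This approach~\cite{pomerleau} fits the expert's actions on the states that the expert visits:
\[
\ebc=\max_n\E_{s\sim\rho^E_n}\|\pi^A_n(s)-\pi^E_n(s)\|_1 .
\]

\textbf{Adversarial imitation.} This approach~\cite{ho} fits occupancy measures. Let $\nu_n$ be the law of $(S_n,A_n)$ for one agent playing $\pi^A$ against $\rho^E$. One can fit either this agent or the whole imitating population:
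\[
\evan=\max_n\|\nu_n-\mu^E_n\|_1,\qquad \emfc=\max_n e_n .
\]
The second name refers to mean-field control. If $L_P=0$ the two errors agree, and we write $\eadv$ for both.

\section{Related works}

The closest work is~\cite{ramponi}. To prove~\eqref{eq:original}, its authors split the gain of a deviation $\pi'$ into four differences, by inserting $V(\pi',\rho^E)$, $V(\pi^E,\rho^E)$ and $V(\pi^A,\rho^E)$ (their Lemma~1). A perturbation lemma, applied twice, converts value differences into distances between distributions (their Lemma~2). This brings in three auxiliary sequences: the laws of $\pi'$ against $\rho^A$, of $\pi'$ against $\rho^E$, and of $\pi^A$ against $\rho^E$. A forward recursion, taken from the proof of their Lemma~5, then controls three of the four resulting sums. We keep their idea of comparing with $V(\pi^E,\rho^E)$ and dispense with the rest.

Lambrecht and Lauri\`ere~\cite{lambrecht} extend the guarantees to games with common noise and population-aware policies. When the policies ignore the population, the bound in their Theorem~3.2 is~\eqref{eq:original}, with the same factor~$3$. We do not consider common noise.

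For $L_P=0$, Guillou et al.~\cite[Eq.~(3.16)]{guillou} bound the exploitability by the distance to an equilibrium occupancy measure, through a three-term identity. That argument is already very short, and we claim no gain in this case. It tests the equilibrium condition on the occupancy measure of the deviating agent. When $L_P>0$, this measure need not be feasible under the expert's dynamics, so the argument does not give~\eqref{eq:original}.

Guo, Hu and Zhang~\cite{guo} describe equilibria by linear programming duality, with optimal value functions as dual variables. Their Theorem~8 bounds the exploitability in terms of the residual of the primal-dual system. This is a different error from $\emfc$, and the constant is exponential in the horizon when the dynamics depends on the population. In their language, we show that the expert's dual solution remains almost feasible for the apprentice's population.

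Our tools are classical. Summing a Bellman inequality along a trajectory is the verification argument of dynamic programming~\cite{puterman}, and the same telescoping underlies the performance difference lemma~\cite{kakade}. Comparing two decision processes through their one-step differences is the idea of the simulation lemma~\cite{kearns} and of M\"uller's sensitivity bounds~\cite{muller}. That close occupancy measures give close returns is the basis of apprenticeship learning~\cite{abbeel}. Our contribution is to arrange these ideas so that the detours of the original proof disappear. No result of these works is assumed below.

\section{Bounds on the Nash imitation gap}

We now bound the Nash imitation gap $\gap(\pi^A)$. All statements are under Asm.~\ref{asm:lip} and the following assumption of~\cite{ramponi}, which constrains the reward along the expert population only.

\begin{assumption}\label{asm:rew}
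For all $n,s,a$, we have $|r^E_n(s,a)|\le\rmax$.
\end{assumption}

We keep the numbering of~\cite{ramponi}. Theorems~\ref{thm:bc0}--\ref{thm:van} are theirs, and Theorem~\ref{thm:main} sharpens their main result. It is proved first, and the others are derived from it.

\subsection{Population-independent dynamics}

When the population acts only through the reward, the bounds have the same order in $H$ as for a single agent~\cite{ross,xu} (proofs in Appx.~\ref{app:zero}).

\begin{theorem}\label{thm:bc0}
If $L_P=0$, then $\gap(\pi^A)\le H^2(\rmax+2L_r)\,\ebc$.
\end{theorem}

\begin{theorem}\label{thm:adv0}
If $L_P=0$, then $\gap(\pi^A)\le H(\rmax+2L_r)\,\eadv$.
\end{theorem}

\subsection{Population-dependent dynamics}

The errors $\ebc$ and $\evan$ are measured inside the expert population. They do not see the feedback of the imitators on the kernel (proofs in Appx.~\ref{app:pos}).

\begin{theorem}\label{thm:bc}
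If $L_P>0$, then
$\displaystyle \gap(\pi^A)\le\Big(H^2\rmax+2(1+L_P)^H\,\frac{L_r+\rmax}{L_P^2}\Big)\ebc$.
\end{theorem}

\begin{theorem}\label{thm:van}
If $L_P>0$, then
$\displaystyle \gap(\pi^A)\le\Big(H\rmax+2(1+L_P)^H\,\frac{L_r+\rmax}{L_P}\Big)\evan$.
\end{theorem}

In both proofs, the exponential factor enters only when $d_n$ and $e_n$ are estimated from the proxy.

\subsection{Population-dependent dynamics: the quadratic bound}

The error $\emfc$ controls $d_n$ and $e_n$ directly. Define
\[
C_H=\rmax H+2L_r(H-1)+\tfrac12L_P\rmax(H-1)(H-2).
\]
We can now state the main theorem (proof in Appx.~\ref{app:main}).

\begin{theorem}\label{thm:main}
For every $L_P\ge0$,
\begin{equation}\label{eq:main}
\gap(\pi^A)\le\sum_n\Big(\rmax e_n+\big(2L_r+L_P\rmax(H-1-n)\big)d_n\Big)\le C_H\,\emfc .
\end{equation}
In particular, \eqref{eq:original} holds.
\end{theorem}

Each term has a plain meaning. At time $n$, the imitators lose at most $\rmax e_n$ by occupying the wrong state-action pairs. The reward moves by at most $L_rd_n$, which may both hurt them and help a deviating agent. The kernel moves by at most $L_Pd_n$, and the deviating agent may profit from this during the $H-1-n$ remaining steps.

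The kernel is thus charged only once. It plays no part in comparing the returns of the two populations, because $\mu^A$ and $\mu^E$ already account for their own dynamics. In~\cite{ramponi}, two of the three copies of $L_P\rmax H^2$ come from moving the apprentice into the expert population and back.

\section{A two-state example}\label{sec:example}

To see that the short proof loses nothing, we build a game in which all these effects occur together. Fix $H\ge1$, constants $L_r,L_P,\rmax\ge0$, and $0<\epsilon\le2/(1+L_PH)$. Take $\states=\actions=\{0,1\}$ and $\rho_0(1)=\epsilon/2$. With $\phi(\rho)=\|\rho-\rho_0\|_1$, let
\[
r(s,a,\rho)=\rmax(2sa-1)+L_r(2a-1)\phi(\rho),\qquad
P(1|s,a,\rho)=a\min\big\{1,\ s+\tfrac12L_P\phi(\rho)\big\}.
\]
The expert plays $a=s$, and the apprentice always plays $a=0$. State $1$ is the profitable one. It cannot be reached from state $0$ while the population stays at $\rho_0$, but it opens slightly once the imitators have left it (proof in Appx.~\ref{app:lower}).

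\begin{theorem}\label{thm:lower}
In this game, $\pi^E$ is a Nash equilibrium, Asm.~\ref{asm:lip} and~\ref{asm:rew} hold, $\emfc=\epsilon$, and
\[
\gap(\pi^A)\ge\big(1-\tfrac12(1+L_PH)\epsilon\big)\,C_H\,\epsilon .
\]
\end{theorem}

Letting $\epsilon\to0$ shows that $C_H$ cannot be replaced in Theorem~\ref{thm:main} by any smaller function of $H$, $L_r$, $L_P$ and $\rmax$. In particular, when $L_P\rmax>0$, the constant for this proxy must be quadratic in the horizon.

\section{Conclusion}

The quadratic bound on the Nash imitation gap follows from two comparisons with the expert's return, one by a telescoping sum and the other by H\"older's inequality. This argument gives the optimal constant and implies the other bounds of~\cite{ramponi}. We have not sought the optimal constants for the two other proxies, nor addressed how to minimize $\emfc$ from data.

\appendix

\section{Proofs of the stated results}

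\subsection{Proof of the main theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $u_H=0$ and $u_n(s)=\max_a\,(r^E_n+P^E_nu_{n+1})(s,a)$. This is the expected reward from time $n$ on, against $\rho^E$, of a policy that picks maximizing actions. Hence $\|u_n\|_\infty\le\rmax(H-n)$ by Asm.~\ref{asm:rew}, and $\langle\rho_0,u_0\rangle\le V(\pi^E,\rho^E)$ because $\pi^E$ is an equilibrium.

\textbf{No deviation earns much more than the expert.} Put $c_n=L_r+L_P\rmax(H-1-n)$. By Asm.~\ref{asm:lip}, for all $s$ and $a$,
\[
(r^A_n+P^A_nu_{n+1})(s,a)\le(r^E_n+P^E_nu_{n+1})(s,a)+c_nd_n\le u_n(s)+c_nd_n .
\]
For an agent playing any policy $\pi$ against $\rho^A$, taking expectations gives
$\E\,r^A_n(S_n,A_n)\le\E\,u_n(S_n)-\E\,u_{n+1}(S_{n+1})+c_nd_n$. The sum over $n$ telescopes, so
\begin{equation}\label{eq:upper}
V(\pi,\rho^A)-V(\pi^E,\rho^E)\le\sum_nc_nd_n .
\end{equation}

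\textbf{The imitators do not earn much less than the expert.} By Asm.~\ref{asm:lip} and~\ref{asm:rew},
\begin{equation}\label{eq:lower}
V(\pi^E,\rho^E)-V(\pi^A,\rho^A)
=\sum_n\big(\langle\mu^E_n-\mu^A_n,r^E_n\rangle+\langle\mu^A_n,r^E_n-r^A_n\rangle\big)
\le\sum_n(\rmax e_n+L_rd_n).
\end{equation}

Adding \eqref{eq:upper} and \eqref{eq:lower} and maximizing over $\pi$ gives the first inequality in~\eqref{eq:main}. The second follows from $d_0=0$ and $d_n\le e_n\le\emfc$.
\end{proof}

The rest of the appendix concerns the other theorems only.

\subsection{Consequences for the case $L_P=0$}\label{app:zero}

\begin{proof}[Proof of Theorem~\ref{thm:bc0}]
The identity $\mu^A_n-\mu^E_n=(\rho^A_n-\rho^E_n)\pi^A_n+\rho^E_n(\pi^A_n-\pi^E_n)$ and Lemma~\ref{lem:step} (Appx.~\ref{app:aux}) give, for any $L_P\ge0$,
\begin{equation}\label{eq:bc}
e_n\le d_n+\ebc,\qquad d_{n+1}\le e_n+L_Pd_n .
\end{equation}
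For $L_P=0$ this yields $d_n\le n\ebc$ and $e_n\le(n+1)\ebc\le H\ebc$. Now apply Theorem~\ref{thm:main}, where $C_H\le H(\rmax+2L_r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adv0}]
Take $L_P=0$ in Theorem~\ref{thm:main}.
\end{proof}

\subsection{Consequences for the case $L_P>0$}\label{app:pos}

Let $q=1+L_P$ and $D_n=L_P\sum_{k<n}d_k$. Since $\sum_nD_n=L_P\sum_n(H-1-n)d_n$, the first inequality in~\eqref{eq:main} reads
\begin{equation}\label{eq:D}
\gap(\pi^A)\le\sum_n\big(\rmax(e_n+D_n)+2L_rd_n\big).
\end{equation}
We will use $\sum_{k<n}q^k\le q^n/L_P$.

\begin{proof}[Proof of Theorem~\ref{thm:bc}]
Write $\epsilon=\ebc$. By~\eqref{eq:bc}, $d_{n+1}\le qd_n+\epsilon$, so $d_n\le\epsilon\sum_{k<n}q^k\le\epsilon q^n/L_P$. It follows that $D_n\le\epsilon q^n/L_P$ and $e_n\le\epsilon+\epsilon q^n/L_P$. Then~\eqref{eq:D} gives
\[
\gap(\pi^A)\le\big(H\rmax+2(\rmax+L_r)q^H/L_P^2\big)\epsilon ,
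\]
which is at most the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:van}]
Write $\epsilon=\evan$ and $h_n=\|\mu^A_n-\nu_n\|_1$. Both measures choose actions by $\pi^A_n$, so $h_n$ is also the distance between their state marginals. Thus $h_0=0$, and $h_{n+1}\le h_n+L_Pd_n$ by Lemma~\ref{lem:step}. Hence $h_n\le D_n$ and $d_n\le e_n\le\epsilon+D_n$. Therefore
\[
\epsilon+D_{n+1}=\epsilon+D_n+L_Pd_n\le q(\epsilon+D_n),
\]
and $d_n$, $e_n$ and $D_n$ are all at most $q^n\epsilon$. Then~\eqref{eq:D} gives $\gap(\pi^A)\le2(\rmax+L_r)q^H\epsilon/L_P$, which is at most the stated bound.
\end{proof}

\subsection{Proof of the lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Asm.~\ref{asm:lip} holds because $\phi$ is $1$-Lipschitz and the $\ell_1$-distance between two laws on $\{0,1\}$ is twice the difference of their masses at $1$.

Under $\pi^E$ nobody moves, so $\rho^E_n=\rho_0$ and $|r^E_n|=\rmax$, which gives Asm.~\ref{asm:rew}. Against $\rho^E$, state $0$ is absorbing and pays $-\rmax$ whatever the action. From state $1$, the expert collects the largest reward $\rmax$ at every step. So $\pi^E$ is an equilibrium.

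The expert puts mass $1-\epsilon/2$ on the pair $(0,0)$ and mass $\epsilon/2$ on $(1,1)$. The apprentice moves the latter mass to $(1,0)$ at time $0$, and to $(0,0)$ afterwards. Hence $e_n=\epsilon$ for all $n$, $\phi(\rho^A_n)=\epsilon$ for $n\ge1$, and
\[
V(\pi^A,\rho^A)=-\rmax H-L_r(H-1)\epsilon .
\]

Let $\pi$ always play $1$, and let $p_n$ be its probability of being in state $1$ at time $n$ against $\rho^A$. Then
\[
V(\pi,\rho^A)=-\rmax H+2\rmax\sum_np_n+L_r(H-1)\epsilon .
\]
Put $\theta=(1+L_PH)\epsilon/2\le1$. We have $p_0=p_1=\epsilon/2$, and $p_{n+1}=p_n+(1-p_n)L_P\epsilon/2$ for $n\ge1$. Each of these increments is at most $L_P\epsilon/2$, so $p_n\le\theta$. Each is therefore at least $(1-\theta)L_P\epsilon/2$, and $2p_n\ge(1-\theta)(1+(n-1)L_P)\epsilon$ for $n\ge1$. Subtracting the two values gives
\[
\gap(\pi^A)\ge2\rmax\sum_np_n+2L_r(H-1)\epsilon\ge(1-\theta)\,C_H\,\epsilon .\qedhere
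\]
\end{proof}

\subsection{Auxiliary lemma}\label{app:aux}

The following one-step estimate is standard, and versions of it appear in~\cite{ramponi}. It is used only for Theorems~\ref{thm:bc0}, \ref{thm:bc} and~\ref{thm:van}. We write $\mu P^X_n=\sum_{s,a}\mu(s,a)P(\cdot|s,a,\rho^X_n)$.

\begin{lemma}\label{lem:step}
For all $\mu,\mu'\in\Delta_{\states\times\actions}$, we have $\|\mu P^A_n-\mu'P^E_n\|_1\le\|\mu-\mu'\|_1+L_Pd_n$.
\end{lemma}

\begin{proof}
The difference equals $(\mu-\mu')P^E_n+\mu(P^A_n-P^E_n)$. The first term has norm at most $\|\mu-\mu'\|_1$, since each $P(\cdot|s,a,\rho^E_n)$ has norm $1$. The second has norm at most $L_Pd_n$ by Asm.~\ref{asm:lip}.
\end{proof}

\end{document}
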